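# Inverse Multiobjective Optimization with Transcendental Objectives: Almost Parametric Rates and Small Divisors

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse multiobjective optimization seeks the parameters of a decision making problem (DMP) from noisy Pareto optimal decisions whose weights are hidden. Its Wasserstein robust version has small excess risk, but we show that it can be inconsistent for every radius. We study recovery of the parameter itself, for objectives built from polynomials, real powers, logarithms and exponentials on a polytope. The noise does not vanish, its law is known up to a Gaussian component, and the distribution of the weights is unknown. For almost every value of the coefficients, an identifiable parameter is an almost Lipschitz function of the law of the data in the Wasserstein metric. A minimum distance estimator therefore has error $(\epsilon+N^{-1/2})^{1-o(1)}$ from $N$ decisions under corruption of size $\epsilon$. Neither "almost every" nor the $o(1)$ can be removed. For learning one expected return in a two-asset model, the local minimax rate is $N^{-1/2}\exp((\log N)^{1/3+o(1)})$ at almost every parameter, while no polynomial rate holds uniformly on any interval.

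## 1 Introduction

Inverse optimization treats observed decisions as evidence about the problem that produced them. When a population trades off the same criteria with different weights, its decisions spread over the Pareto optimal set of
$$\min_{x\in X}\ \{f_1(x,\theta),\dots,f_p(x,\theta)\}.$$
Dong and Zeng [2] fit $\theta$ by minimizing the squared distance from the data to this set. In [1] they minimize the worst case of this loss over a Wasserstein ball (WRO-IMOP) and prove an $O(N^{-1/2})$ excess risk bound. The benchmark in that bound is the minimizer of the worst-case risk, which need not be the parameter that generated the decisions. This leaves the motivating question open: *how accurately can $\theta$ itself be recovered when the noise does not vanish, the preferences are unknown, and the data may be corrupted?*

Consider investors who balance an entropic penalty against the return $x_1+\theta x_2$. Their decisions lie on the curve $x_2=x_1^\theta$. The usual way to remove noise is to find a polynomial that vanishes on the curve and to debias its moments. For irrational $\theta$, no nonzero entire function vanishes on this curve.

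We show that equations which hold only approximately are enough. We construct them from the other branches of the multivalued optimality conditions. Their quality depends on small divisors such as $e^{2\pi\mathrm ik\theta}-1$, and our lower bounds show that this dependence on arithmetic is intrinsic.

### 1.1 Related Work

Consistency under noise was established for a single objective in [3]. With several objectives, [1, 2] analyze the minimizers of distance-based risks, and [4] reconstructs objectives when the weights are observed.

Statistically, our problem is a mixture model with an unknown mixing distribution [5]. The closest results are of two kinds. First, debiased moments give the rate $N^{-1/2}$ for quadrics [8] and for the equations of algebraic sets [9]. This requires exact polynomial equations, and for general smooth manifolds in Gaussian noise the minimax rate is logarithmic [10]. Second, in nonlinear errors-in-variables regression, Taupin [6] and Butucea and Taupin [7] obtain $N^{-1/2}$ when a weighted regression function is smoother than the noise density. For less smooth functions and Gaussian noise, their bounds are slower than every power of $N$. They ask whether $N^{-1/2}$ is always attainable [7, Section 1]. Theorem 4 gives a negative answer, in the locally uniform sense, for the regression function $x^\theta$. Unlike [7], our upper bounds use the noise law in every coordinate.

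Our estimator is a kernel minimum distance estimator of a known type [11, 12]; the contribution is its rate. We borrow generic linear perturbations from [14], duality for two-point lower bounds as in [15], and the classical device of summing a theta series over branches. Coman and Poletsky [13] showed that Diophantine properties of $\theta$ govern polynomial inequalities on the curve $(e^t,e^{\theta t})$.

### 1.2 Contributions

- For almost every closed-form DMP on a polytope, we prove that an identifiable parameter depends almost Lipschitz continuously on the law of the noisy decisions (Theorem 2). The noise may be heavy-tailed, and constraints may be active.
- We deduce the error bound $(\epsilon+N^{-1/2})^{1-o(1)}$ under Wasserstein perturbations and outliers (Theorem 3).
- In a two-asset model we find the exact exponent $1/3$ in the loss against the parametric rate, and we prove that no polynomial rate is uniform in the parameter (Theorem 4).

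## 2 Problem setting

We write $|\cdot|$ for the Euclidean norm, $\langle a\rangle$ for the distance from $a$ to $\mathbb Z$, and $\Delta$ for the Laplacian in $x$. Positive constants $C,c$ may change from line to line. All dimensions are fixed.

### 2.1 Multiobjective decision making problem

Let $X\subset\mathbb R^n$ be a known polytope, let $p\ge2$, and let $\mathscr W_p$ be the simplex of weights. Put
$$S(w,\theta)=\arg\min_{x\in X}w^T\mathbf f(x,\theta),\qquad X_P(\theta)=\bigcup_{w\in\mathscr W_p}S(w,\theta).$$
For convex objectives, $X_P(\theta)$ is the weakly Pareto optimal set.

**Definition 1 (Closed-form objectives).** Let $\vartheta$ range over an open convex set $U$. Let $q_1,\dots,q_r$ be real polynomials in $(x,\vartheta)$ that are positive on $X\times U$. The objectives are
$$f_l(x,\theta)=c_l^Tx+h_l(x,\vartheta)+\sum_{j\in\mathcal J_l}\gamma_j\varphi_j(x,\vartheta),$$
where the $\mathcal J_l$ are disjoint finite sets and each $\varphi_j$ has one of the forms
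$$g_j\,e^{a_j^Tx}q_1^{b_{j1}}\cdots q_r^{b_{jr}}\qquad\text{or}\qquad g_j\log q_{i(j)}.$$
Here $h_l,g_j$ are real polynomials in $(x,\vartheta)$, the vector $a_j$ is affine in $\vartheta$, and $b_j$ is affine in $\vartheta$ with rational coefficients. We denote by $\mathcal U$ the set of all $\theta=(c,\gamma,\vartheta)$.

The class includes quadratic, entropic, logarithmic, exponential, power and Cobb–Douglas criteria, with exponents that may be unknown.

**Assumption 1.** The set $\Theta\subset\mathcal U$ is compact, convex and not a single point. For $\theta\in\Theta$, each $f_l$ is convex on $X$ and their sum is strictly convex.

Thus $S(w,\theta)$ is a single point for positive $w$. Known coefficients are modeled by taking $\Theta$ of lower dimension. Assumption 1 is in force throughout.

### 2.2 Inverse multiobjective optimization

An observation is $y=x+\xi+\sigma Z$, with independent summands. The decision $x$ has an unknown law $\mu$ on $X_P(\theta)$. The law of $\xi$ is known and arbitrary, $Z$ is standard Gaussian, and $\sigma\in[0,\bar\sigma]$ is unknown. We denote the law of $y$ by $P_{\mu,\sigma}$.

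Some diversity of preferences is needed. Fix a nonzero absolutely continuous measure $\pi_0$ on $\mathscr W_p$ of mass at most one, which the learner need not know. Let $\mu_0$ be its image under $S(\cdot,\theta)$. We call $\mu$ *admissible* if $\mu\ge\mu_0$.

**Assumption 2 (Identifiability at the true $\theta$).**

(a) For each $\theta'\in\Theta\setminus\{\theta\}$, we have $\mu_0(X\setminus X_P(\theta'))>0$.

(b) For each nonzero $v\in\operatorname{span}(\Theta-\Theta)$, the following holds on a set of weights of positive $\pi_0$-measure. At $x=S(w,\theta)$, the vector $\sum_lw_l\,\partial_v\nabla_xf_l$ is outside the span of $\nabla_xf_1,\dots,\nabla_xf_p$ and the normals of the active constraints.

Here $\partial_v$ differentiates in $\theta$. Part (a) says that noiseless decisions determine $\theta$. Part (b) is its first-order form: a change of $\theta$ cannot be absorbed by the weights and multipliers.

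Identifiability does not make WRO-IMOP consistent. Recall that WRO-IMOP minimizes the worst expected loss over a 1-Wasserstein ball of laws on an observation space $\mathcal Y$. Its loss is the squared distance to the decisions of finitely many sampled weights.

**Proposition 1.** Let $f_{1,2}=|x-(\mp\theta,\theta)|^2$, $X=[-3,3]^2$, $\Theta=[1,2]$ and $\mathcal Y=[-40,40]\times[1,2]$. Let $\theta=1$, let the weights be uniform, and let the noise be uniform on $[-1,1]\times\{0\}$. Use at least 101 evenly spaced weights, including the endpoints. Then every sequence of WRO-IMOP estimators, with arbitrary and possibly data-dependent radii, satisfies $\liminf\widehat\theta_N\ge1.04$ almost surely.

The proofs of this proposition and of Lemmas 1 and 2 are in the Appendix.

### 2.3 A distance dominated by the Wasserstein metric

Let $\mathsf d(P,P')$ be the distance between the characteristic functions of $P$ and $P'$ in $L^2$ of the standard Gaussian measure. It is the kernel distance for $\exp(-|y-y'|^2/2)$. The map $y\mapsto e^{\mathrm i\zeta^Ty}$ into this $L^2$ space is 1-Lipschitz and takes values of norm one. Hence, for every coupling $(y,y')$ of $P$ and $P'$,
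$$\mathsf d(P,P')\le\mathbb E\min\{|y-y'|,2\}.\tag{1}$$
In particular, $\mathsf d$ is at most the 1-Wasserstein distance.

## 3 Almost Lipschitz recovery

We first reduce stability to the existence of approximate equations for the Pareto set. We then construct these equations and derive the guarantees.

### 3.1 Reformulation by approximate equations

For large $T$, let $M=\lceil4T/\log T\rceil$. For an entire function $H(x)=\sum_\alpha H_\alpha x^\alpha$, define
$$\|H\|_T=\sum_\alpha|H_\alpha|\,C_0^{|\alpha|_1}M^{\min(|\alpha|_1,M)}.$$
Here $C_0$ is a large constant depending on $X$, $\bar\sigma$ and the law of $\xi$. This norm is submultiplicative. Up to a constant, it bounds $H$ and its first two derivatives on $X$.

**Lemma 1.** For large $T$ the following hold.

(a) If $\mu,\nu$ are probability measures on $X$, $\sigma,\sigma'\in[0,\bar\sigma]$ and $\tau=\sigma'^2-\sigma^2$, then
$$\Lambda(H):=\int\Big(H-\frac\tau2\Delta H\Big)d\mu-\int H\,d\nu$$
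satisfies $|\Lambda(H)|\le T^C\|H\|_T\big(\mathsf d(P_{\mu,\sigma},P_{\nu,\sigma'})+\tau^2+e^{-T}\big)$.

(b) Suppose $|H(x)|\le(2+|x|)^me^{A|x|}$ on $\mathbb C^n$, with $m\ge1$. Then $\|H\|_T\le T^{Cm}$ if $A=0$, and $\|H\|_T\le T^{Cm}A^{CM}$ if $2\le A\le\sqrt T$.

**Definition 2.** *Approximate equations at $\theta$ of accuracy $T$ and cost $\Xi$* are finitely many functions $H_j(x,\theta')$, holomorphic for $x\in\mathbb C^n$ and $|\theta'-\theta|\le e^{-\Xi}$, and real at real points, such that:

1. $\|H_j(\cdot,\theta')\|_T\le e^\Xi$ on this complex ball.
2. $|H_j(\cdot,\theta')|\le e^{-T}$ on $X_P(\theta')$, for each $\theta'\in\Theta$ in the ball.
3. At $\theta'=\theta$, for every unit $v\in\operatorname{span}(\Theta-\Theta)$,
$$\sum_j\int(\partial_vH_j)^2d\mu_0\ge e^{-\Xi},\qquad\sum_j\int|\nabla_xH_j|^2d\mu_0\ge e^{-\Xi}.$$

**Proposition 2.** There is a constant $C_1$, depending only on $X$, $\bar\sigma$, the law of $\xi$, the dimensions and the number of equations, with the following property. Let $\mu$ be admissible, let $\nu$ be a law on $X_P(\theta')$ with $\theta'\in\Theta$, and put
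$$D=|\theta'-\theta|+|\sigma'^2-\sigma^2|,\qquad T=2\log(1/D).$$
If $C_1\le T<\infty$ and approximate equations of accuracy $T$ and cost $\Xi\in[\log T,T/C_1]$ exist at $\theta$, then
$$D\le e^{C_1\Xi}\,\mathsf d(P_{\mu,\sigma},P_{\nu,\sigma'}).$$

*Proof.* Write $a\lesssim b$ for $a\le e^{C\Xi}b$. Put $\delta=|\theta'-\theta|$ and $\eta=\mathsf d(P_{\mu,\sigma},P_{\nu,\sigma'})+D^2$. Let
$$R=\sum_jH_j(\cdot,\theta)^2,\qquad R'=\sum_jH_j(\cdot,\theta')^2.$$
These functions are nonnegative on $X$, and $\int R\,d\mu+\int R'd\nu\le CD^4$. Cauchy's estimate in $\theta'$ gives $\|R'-R\|_T\lesssim\delta$. By Lemma 1,
$$|\Lambda(R)|+|\Lambda(R')|\lesssim\eta,\qquad|\Lambda(R'-R)|\lesssim\delta\eta.$$

We first bound $\tau$. Properties 1–3 give
$$I:=\tfrac12\int\Delta R\,d\mu=\sum_j\int\big(|\nabla_xH_j|^2+H_j\Delta H_j\big)d\mu\ge\tfrac12e^{-\Xi}.$$
Let $I'=\frac12\int\Delta(R'-R)\,d\mu$, so $|I'|\lesssim\delta$. Then
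$$\tau I\le\int R\,d\mu-\Lambda(R)\lesssim\eta,\qquad-\tau I\le\Lambda(R')+\int R'd\nu+\tau I'\lesssim\eta.$$
Thus $|\tau|\lesssim\eta$. Next,
$$\int R'd\mu\le\Lambda(R'-R)+\int R\,d\mu+\int R'd\nu+\tau I'\lesssim\delta\eta+D^4.$$
On $X_P(\theta)$, Taylor's formula gives $|H_j(x,\theta')-\partial_{\theta'-\theta}H_j(x,\theta)|\lesssim D^2$. Property 3 now yields $\delta^2\lesssim\delta\eta+\eta^2$, so $D\lesssim\eta$. Finally, $e^{C\Xi}D\le1/2$ when $C_1$ is large, so the term $D^2$ in $\eta$ can be absorbed. ∎

### 3.2 Construction of the equations

In the matrix $[\nabla_xf_1,\dots,\nabla_xf_p]$, replace $\log q_i$ by $z_i$ and each power $q_i^b$, including $q_i^{-1}$, by $e^{bz_i}$. This gives an entire matrix function $J(x,z,\theta)$. For any function $G(x,z,\theta)$ and $k\in\mathbb Z^r$, its *$k$th branch* is
$$G^k(x,\theta)=G(x,\log q(x,\vartheta)+2\pi\mathrm ik,\theta).$$

For a face $E$ of $X$, including $X$ itself, let the columns of $V_E$ be an orthonormal basis of its direction space. Let $\mathcal M_E$ be the list of $p\times p$ minors of $V_E^TJ$. If $x\in S(w,\theta)$ lies in the relative interior of $E$, then $V_E^TJ^0w=0$. Therefore
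$$G^0(x,\theta)=0\qquad(G\in\mathcal M_E).\tag{2}$$
Call $k$ *inert* for $E$ if $V_E^TJ^k=V_E^TJ^0$ on $E\times\mathcal U$. Let $\mathcal I_E$ consist of all pairs $(E',k)$ with $E'\supseteq E$ a face, except the pairs $(E,k)$ with $k$ inert.

**Definition 3.** A positive weight $w$ is *regular* for $\theta$ if the following hold at $x=S(w,\theta)$, where $E$ is the smallest face containing $x$.

- The matrix $V_E^T\nabla_x^2(w^T\mathbf f)V_E$ is nonsingular, and $V_E^TJ^0$ has rank $\min(\dim E,p-1)$.
- If $\dim E\ge p$, there is $c_w>0$ such that
$$\sum_{G\in\mathcal M_{E'}}|G^k(x,\theta)|^2\ge c_we^{-|k|}\qquad\text{for all }(E',k)\in\mathcal I_E.\tag{3}$$

The parameter $\theta$ is *regular* if almost every weight is regular.

**Lemma 2.** There is a Lebesgue null set in $\mathcal U$, depending only on $X$ and the formulas in Definition 1, such that every $\theta\in\Theta$ outside it is regular.

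Thus "almost every" refers to all coefficients, known and unknown. We can now state the central construction.

**Theorem 1 (Approximate equations).** Let $\theta$ be regular and satisfy Assumption 2. For every large $T$, there are approximate equations at $\theta$, bounded in number, of accuracy $T$ and cost $O(T\log\log T/\log T)$. If all $a_j$ vanish, the cost can be taken to be $O(T^{(r+3)/(r+4)}\log T)$.

*Proof.* Take $K=\lfloor T^{1/(r+4)}\rfloor$ if all $a_j$ vanish, and $K=\lceil\log^2T\rceil$ otherwise. In these two cases put $\lambda(x)=\log(2+|x|)$ and $\lambda(x)=1+|x|$, respectively. Let
$$s=\lceil T/K^2\rceil\ge K^{r+2},\qquad m=8sK.$$
We construct one equation for each face $E$ with $\dim E\ge p$ and each $F\in\mathcal M_E$.

*Step 1: vanishing on nearby branches.* Let $\ell_E(x)$ be the product of the slacks of those inequalities of $X$ that are not tight on all of $E$. It is positive in the relative interior of $E$, and it vanishes on every face that does not contain $E$. Define
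$$A_{E',k}(x,z,\theta')=\sum_{G\in\mathcal M_{E'}}G(x,z-2\pi\mathrm ik,\theta')\,G(x,z+2\pi\mathrm ik,\theta'),$$
$$\Psi=\ell_E\,F\prod_{(E',k)\in\mathcal I_E,\ |k|_\infty\le K}A_{E',k}.$$
We claim that
$$\Psi^k(x,\theta')=0\quad\text{for }\theta'\in\Theta,\ x\in X_P(\theta'),\ |k|_\infty\le K.\tag{4}$$
Let $E'$ be the smallest face containing $x$. If $E'\not\supseteq E$, then $\ell_E(x)=0$. If $E'=E$ and $k$ is inert, then $F^k=F^0=0$ by (2). Otherwise $\Psi^k$ has the factor $\sum_GG^0G^{2k}$, which vanishes by (2).

There are $O(K^r)$ factors. Hence, for $\theta'$ in a bounded complex neighborhood of $\Theta$,
$$|\Psi(x,z,\theta')|\le\exp\big(L(K+|z|+\lambda(x))\big),\qquad L=CK^r.\tag{5}$$
Note that $LK=o(s)$.

*Step 2: summing over branches.* Write $z^2=\sum_iz_i^2$. The series
$$\Phi(x,z,\theta')=\sum_{k\in\mathbb Z^r}\Psi(x,z+2\pi\mathrm ik,\theta')\,e^{s(z+2\pi\mathrm ik)^2}$$
converges locally uniformly and is $2\pi\mathrm i\mathbb Z^r$-periodic. So $\Phi=\sum_{\alpha\in\mathbb Z^r}\Phi_\alpha(x,\theta')e^{\alpha^Tz}$, with holomorphic coefficients. By conjugation symmetry, these are real at real points.

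Completing squares and using (5) gives $|\Phi|\le\exp(CL(K+\lambda(x))+2s|\operatorname{Re}z|^2)$. Computing the Fourier coefficient on $\operatorname{Re}z=\alpha/(4s)$, we obtain
$$|\Phi_\alpha(x,\theta')|\le\exp\Big(CL(K+\lambda(x))-\frac{|\alpha|^2}{8s}\Big).\tag{6}$$
Our equation is the following entire function of $x$:
$$H(x,\theta')=\sum_{|\alpha|_\infty\le m}\Phi_\alpha(x,\theta')\prod_{i=1}^rq_i(x,\vartheta')^{\alpha_i+m}.$$
By (6), $|H|\le(2+|x|)^{Cm}e^{CL\lambda(x)}$. Since $m\le16T/K$, Lemma 1(b) gives Property 1 with the stated costs.

*Step 3: accuracy.* On a fixed complex neighborhood of $X\times\Theta$, the function $z=\log q(x,\vartheta')$ is holomorphic and bounded, with $|\operatorname{Im}z|_\infty\le1$. There,
$$H=e^{m\sum_iz_i}\sum_{|k|_\infty\le K}\Psi^k\,e^{s(z+2\pi\mathrm ik)^2}+O(e^{-2sK^2}).\tag{7}$$
Indeed, an omitted branch contributes at most $\exp(Cm+CL|k|-25s|k|_\infty^2)$. By (6), an omitted Fourier term contributes at most $\exp(Cm-(K-C)|\alpha|)$. Both tails sum to $O(e^{-2sK^2})$. Property 2 follows from (4) and (7).

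*Step 4: sensitivity.* Let $w$ be regular, with $x=S(w,\theta)$ and smallest face $E$. If $\dim E<p$, then $B=V_E^TJ^0$ is onto, so $w$ does not contribute to Assumption 2(b).

If $\dim E\ge p$, the kernel of $B$ is spanned by $w$. Under a variation $\dot B$, all maximal minors of $B$ have derivative zero exactly when $\dot Bw\in\operatorname{range}B$. To see this, take $w$ as the first basis vector. Thus the condition in Assumption 2(b) says that $\partial_vF^0\ne0$ for some $F\in\mathcal M_E$. Likewise, nonsingularity of the restricted Hessian gives $\nabla_xF^0\ne0$ for some $F$.

Let $W_c$ be the set of regular weights with $\dim E\ge p$ for which $\ell_E(x)\ge c$ and (3) holds with $c_w=c$. By monotone convergence in finite dimension, there is $c>0$ such that, for all unit $v\in\operatorname{span}(\Theta-\Theta)$,
$$\int_{W_c}\sum_{F\in\mathcal M_E}(\partial_vF^0)^2d\pi_0\ge c,\qquad\int_{W_c}\sum_{F\in\mathcal M_E}|\nabla_xF^0|^2d\pi_0\ge c.\tag{8}$$

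Fix $w\in W_c$. At real points $A_{E',k}^0=\sum_G|G^k|^2$. By (3), the cofactor of $F^0$ in $\Psi^0$ is therefore at least $e^{-CLK}$. Differentiate (7) at $(x,\theta)$, using (4) and Cauchy's estimate for the remainder. In the sum, the branches $k\ne0$ contribute at most $e^{CLK-4\pi^2s}$. Since $LK=o(s)$,
$$\nabla_{x,\theta}H=\omega\,\big(\nabla_{x,\theta}F^0+O(e^{-s})\big),\qquad\omega\ge e^{-Cm},$$
uniformly on $W_c$. Together with (8), this proves Property 3. ∎

### 3.3 Performance guarantees

**Theorem 2 (Almost Lipschitz stability).** Let $\theta$ be regular and satisfy Assumption 2. For each $a\in(0,1)$ there is $C$ such that
$$\mathsf d(P_{\mu,\sigma},P_{\nu,\sigma'})\le\eta\quad\Longrightarrow\quad|\theta'-\theta|+|\sigma'^2-\sigma^2|\le C\eta^a.$$
This holds for all $\eta\in(0,1)$, all admissible $\mu$, all $\theta'\in\Theta$, all laws $\nu$ on $X_P(\theta')$, and all $\sigma,\sigma'\in[0,\bar\sigma]$. If all $a_j$ vanish, the bound improves to $C\eta\exp(\log^\beta(1/\eta))$ for each $\beta\in(\frac{r+3}{r+4},1)$.

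*Proof.* We first show that $D\to0$ uniformly as $\eta\to0$. Take any sequence of pairs of models whose distance tends to zero. Pass to a subsequence along which $\mu,\nu,\theta',\sigma,\sigma'$ converge. In the limit $\mu\ge\mu_0$, and $\nu$ is supported on $X_P(\theta')$ because $X_P$ has a closed graph.

The characteristic function of $\xi$ is nonzero near the origin. Hence $\widehat\mu(\zeta)e^{\tau|\zeta|^2/2}=\widehat\nu(\zeta)$ near the origin, and then everywhere by analyticity. If $\tau\ne0$, one of the two compactly supported measures would be a Gaussian convolution of the other, which is impossible. So $\tau=0$ and $\mu=\nu$, and Assumption 2(a) gives $\theta'=\theta$.

Since $D$ is bounded, it suffices to treat small $\eta$ and $D>\eta$. Then $T=2\log(1/D)$ is large and at most $2\log(1/\eta)$. Apply Proposition 2 with the costs from Theorem 1. ∎

Let $\widehat P_N$ be the empirical law of the data. Our estimator is any solution, up to an additive error $N^{-1/2}$, of
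$$\min_{\theta'\in\Theta,\ \sigma'\in[0,\bar\sigma]}\ \min_{\nu\text{ on }X_P(\theta')}\ \mathsf d(\widehat P_N,P_{\nu,\sigma'}).\tag{9}$$

**Theorem 3 (Estimation error).** Under the hypotheses of Theorem 2, let $y_1,\dots,y_N$ be i.i.d. from $P_{\mu,\sigma}$. Suppose the learner sees arbitrary points $\tilde y_i$ with $\frac1N\sum_i\min\{|\tilde y_i-y_i|,2\}\le\epsilon$. For $\delta\in(0,1)$, put
$$\eta=3\Big(\epsilon+\frac{1+\sqrt{\log(1/\delta)}}{\sqrt N}\Big).$$
If $\eta<1$, then with probability at least $1-\delta$ the error $|\widehat\theta_N-\theta|+|\widehat\sigma_N^2-\sigma^2|$ satisfies the bounds of Theorem 2.

*Proof.* The squared distance between the uncorrupted empirical law and $P_{\mu,\sigma}$ has mean at most $1/N$. Changing one observation changes the distance by at most $2/N$. McDiarmid's inequality and (1) give
$$\mathsf d(\widehat P_N,P_{\mu,\sigma})\le\epsilon+\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt N}$$
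with probability at least $1-\delta$. The true model is feasible in (9), so the fitted law is within $\eta$ of $P_{\mu,\sigma}$. ∎

**Remark 1.**

- The corruption model includes transport of average length $\epsilon$, and also a fraction $\epsilon/2$ of arbitrary outliers. The estimator does not need to know $\epsilon$.
- With finitely many sampled weights, the squared inner problem in (9) is a convex quadratic program. For uniformly strongly convex objectives, $S$ is Lipschitz. By (1), a grid of mesh $cN^{-1/2}$ in $(w,\theta',\sigma')$ then suffices.
- The constants depend on $\theta$ through (3). The next section shows that they cannot be uniform.

## 4 Case study: learning the expected return

Let $X=[\frac12,8]^2$, $\Theta=[1,2]$ and
$$f_1(x)=\sum_{j=1}^2(x_j\log x_j-x_j),\qquad f_2(x,\theta)=-(x_1+\theta x_2).$$
The interior Pareto optimal decisions are $\Gamma_\theta(t)=(e^t,e^{\theta t})$, where $t=w_2/w_1$. Let $\mathcal P(\theta)$ be the set of laws of $\Gamma_\theta(t)+Z$, where $t$ has a density on $[0,1]$ with values in $[\frac12,\frac32]$. Here $\xi=0$, $\bar\sigma\ge1$, and $\pi_0$ corresponds to half of Lebesgue measure on $[0,1]$. Assumption 2 holds at every $\theta$.

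Say that $\theta$ has *Roth type* if for each $\varepsilon>0$ there is $c>0$ with
$$\langle j\theta\rangle\ge cj^{-1-\varepsilon}\tag{10}$$
for all $j\ge1$. Almost every number has Roth type, by the Borel–Cantelli lemma. For a set $I\subset\Theta$, define the worst error probability
$$\mathcal E_N(\widehat\theta,I,\rho)=\sup_{\theta^*\in I}\ \sup_{P\in\mathcal P(\theta^*)}P^{\otimes N}\big(|\widehat\theta-\theta^*|\ge\rho\big).$$

**Theorem 4 (Exact rate).** Let $\theta\in(1,2)$ have Roth type. Put $I_N=[\theta-N^{-1/4},\theta+N^{-1/4}]$ and $\rho_N=N^{-1/2}\exp((\log N)^\beta)$, where $0<\beta<1$.

(a) If $\beta>1/3$, the estimator (9) satisfies $\mathcal E_N(\widehat\theta_N,I_N,\rho_N)\to0$.

(b) If $\beta<1/3$, every sequence of estimators satisfies $\liminf\mathcal E_N(\widehat\theta_N,I_N,\rho_N)\ge1/2$.

(c) For every nondegenerate interval $I\subset\Theta$ and every $a>0$, every sequence of estimators satisfies $\liminf\mathcal E_N(\widehat\theta_N,I,N^{-a})\ge1/2$.

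The lower bounds hold although the noise is Gaussian and completely known.

### 4.1 Upper bound

**Lemma 3.** Fix $\varepsilon\in(0,1/100)$ and $c>0$. For all large $T$, every $\theta\in\Theta$ that satisfies (10) for $j\le T$ has one approximate equation of accuracy $T$ and cost $T^{1/3+2\varepsilon}$.

*Proof.* Let $K=\lceil T^{1/3+\varepsilon}\rceil$, and let $\theta'$ be complex with $|\theta'-\theta|\le T^{-10}$.

*Step 1: a polynomial of degree $O(K)$ with accuracy $K^2$.* Put
$$W(u)=(u-1)\prod_{0<|k|\le K}(u-e^{2\pi\mathrm ik\theta'})^2=\sum_{b=0}^{4K+1}W_bu^b,$$
$$H_0(x,\theta')=\frac{x_1^{20K}}{\sqrt{4\pi}}\sum_{|a|\le20K}\sum_bW_b\,e^{-(a+b\theta')^2/4}x_1^ax_2^b.$$
The moduli of the coefficients of $H_0$ sum to at most $C^K$, so $\|H_0\|_T\le T^{CK}$. Poisson summation gives
$$\sum_{k\in\mathbb Z}e^{-b\theta'(z+2\pi\mathrm ik)+(z+2\pi\mathrm ik)^2}=\frac1{\sqrt{4\pi}}\sum_{a\in\mathbb Z}e^{-(a+b\theta')^2/4}e^{az}.$$
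We bound both Gaussian tails, using $|b\theta'|\le|a|/2$ when $|a|>20K$. For $|z|\le3$ and $|x_2|\le e^7$, this yields
$$H_0(e^z,x_2,\theta')=e^{20Kz}\sum_{|k|\le K}W\big(x_2e^{-\theta'(z+2\pi\mathrm ik)}\big)e^{(z+2\pi\mathrm ik)^2}+O(e^{-2K^2}).\tag{11}$$
Consequently $|H_0(\Gamma_{\theta'}(t),\theta')|\le e^{-K^2}$ for complex $|t|\le3$.

On the curve, the terms $k\ne0$ of (11) vanish to second order. Also, $|W'(1)|\ge K^{-CK}$ at $\theta'=\theta$, by (10). Therefore, at $(\Gamma_\theta(t),\theta)$ with $t\in[\frac12,1]$,
$$|\partial_{x_2}H_0|\ge K^{-CK},\qquad|\partial_{\theta'}H_0|\ge K^{-CK}.\tag{12}$$

Write $H_0=\sum_{a,b\ge0}c_{ab}x_1^ax_2^b$ and define $\mathcal L(Q)=\sum c_{ab}Q(a+b\theta')$. The number $\mathcal L(z^i)$ is the $i$th derivative of $H_0\circ\Gamma_{\theta'}$ at zero. Hence
$$|\mathcal L(z^i)|\le\min\{i!\,e^{-K^2},\ C^K(50K)^i\}.$$
Use the first bound for $i\le K^2/(4\log K)$ and the second for larger $i$. With Cauchy's estimate, this gives, for every polynomial $Q$,
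$$|\mathcal L(Q)|\le e^{-K^2/(8\log K)}\max_{|z|\le200K}|Q(z)|.\tag{13}$$

*Step 2: interpolation nodes.* Let
$$n_1=\lceil T\rceil,\qquad h=\frac1{n_1\log^2n_1},\qquad n_0=\big\lceil\sqrt{200K/h}\,\big\rceil.$$
Every $\lambda\in[200K,T]$ is within $C\lambda^{-1+\varepsilon}$ of a number $a+b\theta$ with integers $a,b\ge0$. Indeed, Dirichlet's theorem gives a reduced fraction with denominator $b_0\le\lambda/4$ within $4/(b_0\lambda)$ of $\theta$. By (10), $b_0\ge c\lambda^{1-\varepsilon}$. The numbers $b\theta$ with $0\le b<b_0$ are $2/b_0$-dense modulo one, and they are at most $\lambda/2$.

For $n_0<j\le n_1$ we have $(hj^2)^{-1+\varepsilon}=o(hj)$ uniformly, because $K^{3/2-\varepsilon}\sqrt h\to\infty$. So we can fix integers $a_j,b_j\ge0$, independent of $\theta'$, such that $\lambda_j=a_j+b_j\theta'$ satisfies
$$|\lambda_j-hj^2|\le hj/4.$$
Let $Q_j$ be the Lagrange basis polynomials for these nodes. For $|z|\le200K$,
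$$|z-\lambda_i|\le hi^2\Big(1+\frac1{4i}+\frac{n_0^2}{i^2}\Big),\qquad|\lambda_j-\lambda_i|\ge h|j^2-i^2|\Big(1-\frac1{4|j-i|}\Big).$$
Multiply these bounds, and insert the missing factors with $i\le n_0$, each of which is at least $n_1^{-2}$. We obtain
$$|Q_j(z)|\le T^{Cn_0}\prod_{\substack{1\le i\le n_1\\i\ne j}}\frac{i^2}{|j^2-i^2|}=T^{Cn_0}\frac{2(n_1!)^2}{(n_1-j)!\,(n_1+j)!}\le2T^{Cn_0}e^{-j^2/(2n_1)}.\tag{14}$$

*Step 3: correction.* Define
$$H_1=H_0-\sum_{n_0<j\le n_1}\mathcal L(Q_j)\,x_1^{a_j}x_2^{b_j}.$$
The $j$th monomial has degree at most $2hj^2$, so its norm is at most $(C_0M)^{2hj^2}\le e^{j^2/(2n_1)}$. Moreover $n_0\log T=o(K^2/\log K)$. Thus (13) and (14) give
$$\|H_1-H_0\|_T\le e^{-K^{3/2}}.$$
By Cauchy's estimate, (12) remains true for $H_1$.

Let $\theta'$ be real and $t\in[0,3]$. Then $H_1(\Gamma_{\theta'}(t),\theta')$ is $\mathcal L$ applied to the interpolation error $e^{zt}-\sum_jQ_j(z)e^{\lambda_jt}$. With $n_2=n_1-n_0\ge n_1/2$, Lagrange's remainder formula bounds it by
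$$C^Ke^{6hn_1^2}\frac{(6hn_1^2)^{n_2}}{n_2!}\le e^{-2T}.$$
Finally, multiply $H_1$ by the four slacks of $X$. The product also vanishes at boundary decisions. The slacks are bounded below on $\Gamma_\theta([0,1])$, so all three properties hold with cost $O(K\log T)$. ∎

*Proof of Theorem 4(a).* Choose $\varepsilon$ with $1/3+2\varepsilon<\beta$. As in Theorem 3, the fitted law is within $N^{-1/2}\log N$ of the true law, with probability tending to one uniformly. The compactness argument of Theorem 2 gives $D\to0$ uniformly in $\theta^*$, since Assumption 2(a) holds everywhere and $\Gamma_{\theta^*}$ is continuous in $\theta^*$.

If $D\le1/N$ we are done. Otherwise $T=2\log(1/D)\le2\log N$. Every $\theta^*\in I_N$ then satisfies (10) for $j\le T$, with a common constant. Lemma 3 and Proposition 2 give
$$D\le N^{-1/2}\log N\cdot\exp\big(C(\log N)^{1/3+2\varepsilon}\big)<\rho_N.\qquad∎$$

### 4.2 Lower bounds

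*Proof of Theorem 4(b) and (c).* We first bound how well the models at any two parameters $\theta$ and $\theta+\delta$ can imitate each other.

*Step 1: duality.* Let $\mathcal H=L^2(\mathbb R^2,e^{2|y|^2/3}dy)$. All densities in our model are at least $ce^{-2|y|^2/3}$. So the $\chi^2$-divergence between two of them is at most $C$ times their squared distance in $\mathcal H$.

Let $d_*$ be the distance in $\mathcal H$ from the density of $\Gamma_{\theta+\delta}(t)+Z$, with $t$ uniform, to the convex set $\mathcal P(\theta)$. If $d_*=o(N^{-1/2})$, there are two $N$-sample laws, one for each parameter, whose total variation distance tends to zero. Under one of them, any estimator errs by at least $\delta/2$ with probability at least $1/2-o(1)$.

Let $\phi$ be the standard Gaussian density. For real $g$ in the unit ball of $\mathcal H$, put
$$G(x)=\int g(y)\phi(y-x)e^{2|y|^2/3}dy.$$
These functions are entire and uniformly bounded on each compact subset of $\mathbb C^2$. Subtract a constant so that $u=G\circ\Gamma_\theta$ has mean zero on $[0,1]$, and let $\|u\|_1=\int_0^1|u|$.

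The density $1+\frac14(\operatorname{sgn}u-\int_0^1\operatorname{sgn}u)$ is allowed, and it gives $u$ the mean $\|u\|_1/4$. By the separation theorem,
$$d_*\le\sup_g\Big(C\delta\,Q(G)-\tfrac14\|u\|_1\Big),\tag{15}$$
where $Q(G)$ is the maximum of $|\partial_{x_2}G(e^t,x_2)|$ over $t\in[0,1]$ and $x_2\in[e^{\theta t},e^{(\theta+\delta)t}]$.

*Step 2: propagation to other branches.* The entire function $u$ is uniformly bounded on each half-plane $\operatorname{Re}t\le R$. Its derivatives of each fixed order are bounded on $[0,1]$. The Gagliardo–Nirenberg inequality therefore gives $\max_{[0,1]}|u|\le C_\varepsilon\|u\|_1^{1-\varepsilon}$ for each $\varepsilon\in(0,1)$.

Let $\omega_R$ be the harmonic measure of $[0,1]$ in $\{\operatorname{Re}t<R\}\setminus[0,1]$. The two-constants theorem [17] gives $|u(t)|\le C_R(\max_{[0,1]}|u|)^{\omega_R(t)}$. By the maximum principle, $\omega_2(t)\ge c\log|(t-4)/t|$ for $|t|\ge3/2$. Also $\omega_R\to1$ locally uniformly as $R\to\infty$, because a segment is nonpolar. For $t\in[0,1]$ and $k\ge1$, we conclude that
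$$\big|G(e^t,e^{\theta t}e^{2\pi\mathrm ik\theta})\big|=|u(t+2\pi\mathrm ik)|\le\min\Big\{C\|u\|_1^{c/k^2},\ C_{k,\varepsilon}\|u\|_1^{1-\varepsilon}\Big\}.\tag{16}$$

*Step 3: part (b).* Take $\delta=2\rho_N$, choose $\beta<\beta'<1/3$, and let $K=\lceil\log^{\beta'}(1/\delta)\rceil$. Since $Q(G)\le C$, only functions with $\|u\|_1\le C\delta$ matter in (15).

The points $e^{\theta t}e^{2\pi\mathrm ik\theta}$, $1\le k\le K$, have modulus at most 8 and are $cK^{-2}$-separated by (10). Interpolate $G(e^t,\cdot)$ at them. Hermite's remainder formula on $|x_2|=100$ bounds the error on $|x_2|\le9$ by $C2^{-K}$. With (16) and Cauchy's estimate,
$$Q(G)\le(CK^2)^K\delta^{c/K^2}+C2^{-K}\le C2^{-K},$$
because $K^3\log K=o(\log(1/\delta))$. Thus $d_*\le C\delta2^{-K}=o(N^{-1/2})$.

*Step 4: part (c).* Fix an integer $K>\max(2/a,2)$ and a rational $\theta_0$ in the interior of $I$, with denominator $b$. Put $\eta=N^{-1/K}$, $\theta=\theta_0+\eta$ and $\delta=\eta^2$.

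Use (16) with $k=b,2b,\dots,Kb$ and $\varepsilon=1/K$. The corresponding points are $c\eta$-separated and lie within $C\eta$ of $e^{\theta t}$. Interpolation gives $|G(e^t,x_2)|\le C(\|u\|_1^{1-1/K}+\eta^K)$ on $|x_2-e^{\theta t}|\le\eta$. Cauchy's estimate, (15) and Young's inequality yield
$$d_*\le\sup_g\Big(C\eta\|u\|_1^{1-1/K}+C\eta^{K+1}-\tfrac14\|u\|_1\Big)\le C\eta^K=C/N.$$
Since $\delta/2\ge N^{-a}$ for large $N$, the claim follows. ∎

**Remark 2.** For each $K$, Step 4 applies on a small interval to the right of every rational. The union of these intervals is open and dense. Intersecting over $K$ gives a dense $G_\delta$ set of identifiable parameters at which the conclusion of Theorem 2 fails for every exponent $a>0$. So the regularity hypothesis cannot be dropped.

## 5 Conclusions

For almost every closed-form DMP on a polytope, an identifiable parameter can be recovered from noisy and corrupted decisions at almost the parametric rate, without knowing the distribution of preferences. In the two-asset model the remaining loss is $\exp((\log N)^{1/3+o(1)})$, and parameters very close to rationals rule out any uniform polynomial rate. We do not claim that the exponent in Theorem 2 is sharp for the whole class. Unknown constraints, entirely unknown noise laws, and the dependence on the dimension are not treated here.

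## Appendix: Omitted proofs

### A.1 Proof of Proposition 1

The squared distance to the full Pareto set is $l(y,\theta')=(|y_1|-\theta')_+^2+(y_2-\theta')^2$. For a positive radius $\epsilon$, the Wasserstein duality used in [1] expresses its worst-case risk as
$$R_\epsilon(\theta')=\inf_{\lambda\ge0}\Big\{\lambda\epsilon+\frac1N\sum_i\max_{z\in\mathcal Y}\big(l(z,\theta')-\lambda|z-y_i|\big)\Big\}.$$
Let $R_0$ be the empirical risk.

Every maximizer $z$ equals $y_i$ or has $|z_1|>10$. Indeed, where $|z_1|\le10$ the loss is at most 82 and is 19-Lipschitz. A maximizer $z\ne y_i$ in this region would force $\lambda\le19$. Moving $y_i$ horizontally to the nearer end of $\mathcal Y$ would then give at least $38^2-19\cdot40>82$.

Now $\partial_{\theta'}l\le-14$ where $|z_1|>10$, whereas $\partial_{\theta'}l(y_i,\theta')\ge-2$. By Danskin's theorem, each inner maximum minus $l(y_i,\theta')$ is nonincreasing in $\theta'$. Hence so is $R_\epsilon-R_0$. Let $\theta_N^0$ minimize the 2-strongly convex function $R_0$. For $\theta'<\theta_N^0$ we get
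$$R_\epsilon(\theta')-R_\epsilon(\theta_N^0)\ge(\theta_N^0-\theta')^2.$$
Sampling the weights increases the loss by at most $0.02^2$, so $\widehat\theta_N\ge\theta_N^0-0.02$ for every radius.

Finally, the first coordinate of the data has a triangular law on $[-2,2]$. So $\theta_N^0$ converges almost surely to the solution of $\theta'-1=(2-\theta')^3/12$, which exceeds $1.06$. ∎

### A.2 Proof of Lemma 1

(a) Choose $\rho\in(0,1]$ so that the characteristic function of $\xi$ has modulus at least $1/2$ on $[-\rho,\rho]^n$. The function
$$\widehat\Lambda(\zeta)=\Lambda(e^{\mathrm i\zeta^Tx})=\widehat\mu(\zeta)\big(1+\tau|\zeta|^2/2\big)-\widehat\nu(\zeta)$$
then has $L^2$ norm at most $C(\mathsf d+\tau^2)$ on this cube. Also $|\Lambda(x^\alpha)|\le B^{1+|\alpha|_1}$ for a constant $B$. So the Taylor polynomial $Q$ of $\widehat\Lambda$ of degree $M$ differs from it on the cube by at most $C^M/M!\le e^{-T}$.

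We use two classical inequalities for polynomials of degree $M$ on the cube [18]. Nikolskii's inequality gives $\|Q\|_\infty\le CM^n\|Q\|_2$. V. Markov's coefficient inequality, applied in each variable, gives $|\partial^\alpha Q(0)|\le(M/\rho)^{|\alpha|_1}\|Q\|_\infty$. For $|\alpha|_1\le M$, it follows that
$$|\Lambda(x^\alpha)|\le CM^n(M/\rho)^{|\alpha|_1}(\mathsf d+\tau^2+e^{-T}).$$
For $|\alpha|_1>M$, use $|\Lambda(x^\alpha)|\le B^{1+|\alpha|_1}M^Me^{-T}$. Take $C_0\ge\max(B,1/\rho)$ and sum over $\alpha$.

(b) If $A=0$, then $H$ is a polynomial of degree at most $m$ with coefficients at most $C^m$. Otherwise, Cauchy's estimate on the polydisc of radius $M/A$ gives $|H_\alpha|\le(2+nM)^me^{nM}(A/M)^{|\alpha|_1}$. Insert this in the norm. The terms with $|\alpha|_1>M$ decay geometrically, because $C_0A/M\le1/2$. ∎

### A.3 Proof of Lemma 2

Fix a face $E$, and let $E^\perp$ be the orthogonal complement of its direction space. Write $\theta=(c_1,\theta_-)$. For positive $w$, stationarity on $E$ means $J^0w=u$ with $u\in E^\perp$. This equation determines $c_1$, and so defines a smooth map
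$$(x,u,\theta_-,w)\longmapsto(\theta,w),\qquad x\in\operatorname{relint}E,$$
between manifolds of equal dimension. It sends null sets to null sets. Its critical points are exactly those where the restricted Hessian is singular, and its critical values are null by Sard's theorem. By Fubini's theorem, it suffices to verify the remaining conditions for almost every $(x,u,\theta_-,w)$.

Columns $2,\dots,p$ of $V_E^TJ^0$ contain the free vectors $V_E^Tc_l$, and the first column is a combination of them. This gives the rank condition almost everywhere.

For (3), assume $\dim E\ge p$. Put $(\kappa_j,\psi_j)=(e^{2\pi\mathrm ik^Tb_j}-1,\varphi_j)$ for a power term, and $(\kappa_j,\psi_j)=(2\pi\mathrm ik_{i(j)},g_j)$ for a logarithmic term. Then
$$J^kw=u+\sum_l\sum_{j\in\mathcal J_l}w_l\gamma_j\,\kappa_j(k,\vartheta)\,\nabla_x\psi_j(x,\vartheta).\tag{17}$$
Almost every $(x,\vartheta)$ has the following two properties.

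- $V_E^T\nabla_x\psi_j\ne0$, unless this analytic function vanishes identically on $E\times U$.
- $|\kappa_j(k,\vartheta)|\ge c(1+|k|)^{-r-1}$ whenever $\kappa_j(k,\cdot)\not\equiv0$.

The second property is clear for logarithmic terms. For power terms, $k^Tb_j$ is affine in $\vartheta$, and its coefficients have a fixed common denominator. If it is constant, $\kappa_j$ lies in a finite set. Otherwise the set $\{\langle k^Tb_j\rangle\le\delta\}$ has measure $O(\delta)$ in each ball, uniformly in $k$, and the Borel–Cantelli lemma applies.

Fix such $(x,\vartheta)$, a positive $w$, and $(E',k)\in\mathcal I_E$. By (17), some entry of $V_{E'}^TJ^kw$ is a linear form in $(u,\gamma)$ with a coefficient of modulus at least $c(1+|k|)^{-r-1}$. This coefficient comes from $u$ if $E'\ne E$, and from some $\gamma_j$ if $E'=E$ and $k$ is not inert.

Replace the first column of $V_{E'}^TJ^k$ by $V_{E'}^TJ^kw$, which multiplies each maximal minor by $w_1$. Choose a minor that contains the entry just found. It is a polynomial of degree at most $p$ in $(u,\gamma,c_2,\dots,c_p)$. Each $c_l$ now occurs only in column $l$. So, in coordinates extending $V_{E'}^Tc_l$, the same coefficient appears in this polynomial, up to sign.

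By the multivariate Remez inequality [16], a real polynomial of degree at most $p$ with a coefficient of modulus at least $a$ is smaller than $\delta a$ in modulus on a set of measure at most $C\delta^{1/p}$ in a fixed ball. Apply this to the real or imaginary part of the minor, with $\delta=e^{-|k|/4}$. The Borel–Cantelli lemma gives (3) almost everywhere for all but finitely many $k$. The remaining minors are nonzero almost everywhere and are absorbed in $c_w$. There are finitely many faces, so the lemma follows. ∎

## References

[1] C. Dong and B. Zeng. Wasserstein distributionally robust inverse multiobjective optimization. arXiv:2009.14552, 2020.

[2] C. Dong and B. Zeng. Inferring parameters through inverse multiobjective optimization. arXiv:1808.00935, 2018.

[3] A. Aswani, Z.-J. Shen and A. Siddiq. Inverse optimization with noisy data. *Operations Research* 66, 2018.

[4] B. Gebken and S. Peitz. Inverse multiobjective optimization: Inferring decision criteria from data. arXiv:1901.06141, 2019.

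[5] J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27, 1956.

[6] M.-L. Taupin. Semi-parametric estimation in the nonlinear structural errors-in-variables model. *Ann. Statist.* 29, 2001.

[7] C. Butucea and M.-L. Taupin. New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.* 44, 2008.

[8] A. Kukush, I. Markovsky and S. Van Huffel. Consistent estimation in an implicit quadratic measurement error model. *Comput. Statist. Data Anal.* 47, 2004.

[9] A. González-Sanz, G. Mordant, Á. Samperio and B. Sen. Estimation of algebraic sets: Extending PCA beyond linearity. arXiv:2508.01976, 2025.

[10] C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40, 2012.

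[11] B.-E. Chérief-Abdellatif and P. Alquier. Finite sample properties of parametric MMD estimation: Robustness to misspecification and dependence. *Bernoulli* 28, 2022.

[12] R. Vashistha, A. Sarkar and A. Farahi. Nonparametric deconvolution and denoising using simulation based inference. arXiv:2606.21907, 2026.

[13] D. Coman and E. Poletsky. Polynomial estimates, exponential curves and Diophantine approximation. *Math. Res. Lett.* 17, 2010.

[14] J. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4, 1979.

[15] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[16] Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.

[17] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

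[18] A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon Press, 1963.
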